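# ON POLYHEDRALITY OF SEMIDEFINITE STRENGTHENINGS OF THE THETA BODY

Claude

*Autonomous unpublished manuscript*

**Abstract** The theta body of a graph is a polytope only when it equals the stable set polytope. We prove that this remains true after arbitrary homogeneous convex constraints are imposed on the matrix variable, and that it holds for all 0-1 packing problems relaxed in this way. The result applies to every level of the copositive and $k$-point hierarchies of theta bodies, and to a hierarchy that interlaces Lasserre's. For any fixed number of semidefinite Lovász–Schrijver rounds, we deduce that the relaxation is polyhedral throughout a class of graphs closed under complete joins only if it is exact throughout the class. The same holds at every level of the semidefinite Sherali–Adams and exact subgraph hierarchies.

## 1. Introduction

Let $G=(V,E)$ be a finite simple graph with $n=|V|$. We write $e^S$ for the incidence vector of $S\subseteq V$, $e_i$ for the $i$th unit vector, and $\mathbb S^V$ for the space of symmetric matrices indexed by $V$. The polytope $\mathrm{STAB}(G)$ is the convex hull of the vectors $e^S$ with $S$ stable. A *facet* of a full-dimensional convex set in $\mathbb R^V$ is an $(n-1)$-dimensional intersection of the set with a supporting hyperplane.

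We call $X\in\mathbb S^V$ a *lift* of $x\in\mathbb R^V$ if

$$\operatorname{diag}X=x,\qquad X-xx^{\mathrm T}\succeq O. \tag{1}$$

The pairs $(x,X)$ satisfying (1) form a compact convex set, and (1) implies $x\in[0,1]^V$. The theta body $\mathrm{TH}(G)$ consists of the vectors having a lift with $X_{ij}=0$ for all $ij\in E$ [15].

**Theorem 1.1 ([11])** *The following are equivalent:* $\mathrm{TH}(G)$ *is a polytope;* $\mathrm{TH}(G)=\mathrm{STAB}(G)$*;* $G$ *is perfect.* ■

Thus no linear program, whatever its size, describes this relaxation unless the relaxation is exact. The same is known for the variants of Schrijver and Szegedy [6]. The proofs first show that every nontrivial facet is a clique constraint. This step is unavailable for stronger relaxations, whose facets can be as complicated as those of $\mathrm{STAB}(G)$. For one semidefinite Lovász–Schrijver round, Bianchi, Escalante, Nasini and Tunçel found nonpolyhedral examples [2] and conjectured, among other things, that polyhedrality implies exactness [3, Conjecture 2].

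In this paper we show that the facets need not be identified at all. This lets us treat arbitrary levels of several hierarchies.

Call $\mathcal K\subseteq\mathbb S^V$ *admissible* if it is a convex cone containing $e_ie_i^{\mathrm T}$ for every $i\in V$, and put

$$P(\mathcal K)=\{x\in\mathbb R^V\mid x\text{ has a lift in }\mathcal K\}.$$

This is a convex subset of $[0,1]^V$ containing $0$ and the unit vectors. For example, take any 0-1 program for which the unit vectors are feasible and whose constraints have the form $x^{\mathrm T}Qx+q^{\mathrm T}x\le0$, without constant terms. Its standard semidefinite relaxation is a set $P(\mathcal K)$. Every packing constraint $a^{\mathrm T}x\le b$ can be written in this form, as $x_i(a^{\mathrm T}x-b)\le0$ for all $i$.

For $P\subseteq[0,1]^V$, let $P_I=\operatorname{conv}(P\cap\{0,1\}^V)$.

**Theorem 1.2** *Let $\mathcal K$ be admissible, and let $w^{\mathrm T}x\le\beta$ define a facet $F$ of $P(\mathcal K)$. Then $(X-xx^{\mathrm T})w=0$ for every $x\in F$ and every lift $X\in\mathcal K$ of $x$.* ■

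**Theorem 1.3** *Let $\mathcal K$ be admissible. A point lying on $n$ facets of $P(\mathcal K)$ with linearly independent normals is integral. In particular, $P(\mathcal K)$ is a polytope if and only if $P(\mathcal K)=P(\mathcal K)_I$.* ■

A *$G$-cone* is a convex cone $\mathcal K\subseteq\mathbb S^V$ that contains $e^S(e^S)^{\mathrm T}$ for every stable set $S$, and whose members satisfy $X_{ij}=0$ for $ij\in E$. For such a cone, $\mathrm{STAB}(G)\subseteq P(\mathcal K)\subseteq\mathrm{TH}(G)$. In this case a local assumption already forces exactness.

**Theorem 1.4** *For every graph $G$ and every $G$-cone $\mathcal K$, the following are equivalent:*

(i) $P(\mathcal K)=\mathrm{STAB}(G)$;

(ii) $P(\mathcal K)$ *is a polytope;*

(iii) *for each stable set $S$, the set $P(\mathcal K)$ coincides with some polyhedron in a neighborhood of $e^S$.* ■

Homogeneity is essential here. If constraints with constant terms were allowed, every polytope between $\mathrm{STAB}(G)$ and $\mathrm{TH}(G)$ would arise.

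Theorem 1.4 applies whenever the matrix in the definition of $\mathrm{TH}(G)$ is required to lie in a convex cone containing the completely positive matrices. Examples are the duals of the cones in the copositive hierarchy of de Klerk and Pasechnik [7]. We do not need invariance under diagonal scaling, which is the main axiom for the generalized theta bodies of de Carli Silva and Tunçel [5].

Further examples use moments $y_I$, indexed by small subsets of $V$, subject to

$$y_\emptyset=1,\qquad y_I=0\ \ (I\text{ not stable}),\qquad x_i=y_{\{i\}},\qquad X_{ij}=y_{\{i,j\}}. \tag{2}$$

The $k$-point relaxation [8] requires $y\ge0$ and $(y_{Q\cup I\cup J})_{|I|,|J|\le1}\succeq O$ for all $|Q|\le k-2$. The constraint for $Q=\emptyset$ is (1), and the others are homogeneous in the moments of nonempty sets. So Theorem 1.4 applies for every $k\ge2$.

Lasserre's relaxation $L_k(G)$ [12, 13] is defined by (2) and $M_k(y)=(y_{I\cup J})_{|I|,|J|\le k}\succeq O$. Define $H_k(G)$ by requiring only two principal submatrices of $M_k(y)$ to be positive semidefinite: the matrix $M_1(y)$, and the submatrix indexed by the nonempty sets.

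**Theorem 1.5** *For every graph $G$ and every $k\ge1$, we have $H_{k+1}(G)\subseteq L_k(G)\subseteq H_k(G)$. The set $H_k(G)$ is a polytope if and only if it equals* $\mathrm{STAB}(G)$. ■

We next consider hierarchies whose constraints do have constant terms. A *corner* is a compact convex set $K\subseteq[0,1]^V$ that contains the unit vectors and is *down-closed*, meaning that $0\le x'\le x\in K$ implies $x'\in K$. The Lovász–Schrijver relaxation $N_+(K)$ [15] consists of the vectors $x$ having a lift $X$ with

$$Xe_i\in x_iK\qquad(i\in V), \tag{3}$$

$$x-Xe_i\in(1-x_i)K\qquad(i\in V). \tag{4}$$

We write $N_+^r$ for the $r$th iterate, and define

$$K^{[m]}=\{(x^1,\dots,x^m)\in K^m\mid x^p_i+x^q_j\le1\ \ (p\ne q;\ i,j\in V)\}.$$

The *complete join* of graphs is their disjoint union together with all edges between different parts. Let $\mathrm{FRAC}(G)=\{x\in[0,1]^V\mid x_i+x_j\le1\ (ij\in E)\}$. Then $\mathrm{FRAC}(G)^{[m]}=\mathrm{FRAC}(G^{[m]})$, where $G^{[m]}$ is the complete join of $m$ copies of $G$.

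**Theorem 1.6** *For every corner $K$ and every $r\ge1$, exactly one of the following holds:*

(i) $N_+^r(K^{[m]})=(K^{[m]})_I$ *for all $m\ge1$;*

(ii) $N_+^r(K^{[m]})$ *is not a polytope for any sufficiently large $m$.* ■

For general corners the passage to $K^{[m]}$ cannot be omitted; see Example 4.3.

Finally, fix $k\ge2$. The exact subgraph relaxation $\mathrm{ES}_k(G)$ [1] consists of the vectors having a lift $X$ with the following property. For each $I\subseteq V$ with $|I|\le k$, there are numbers $\pi_I(S)\ge0$, indexed by the nonempty stable subsets $S$ of $I$, such that

$$X_{ij}=\sum_{S\ni i,j}\pi_I(S)\qquad(i,j\in I), \tag{5}$$

$$\sum_S\pi_I(S)\le1. \tag{6}$$

The Sherali–Adams relaxation [16] combined with (1), denoted by $\mathrm{SA}^+_k(G)$, requires in addition that

$$\pi_J(T)=\sum_{S:\,S\cap J=T}\pi_I(S)\qquad(J\subseteq I,\ T\subseteq J\text{ nonempty and stable}). \tag{7}$$

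**Theorem 1.7** *Let $k\ge2$, and let $R$ be* $\mathrm{ES}_k$ *or* $\mathrm{SA}^+_k$*. Suppose that at least $k-1$ vertices of $G$ are adjacent to all other vertices. Then $R(G)$ is a polytope if and only if* $R(G)=\mathrm{STAB}(G)$. ■

**Corollary 1.8** *Let $\mathcal G$ be a class of graphs closed under complete joins. Let $R(G)$ denote one of* $N_+^r(\mathrm{FRAC}(G))$, $\mathrm{ES}_k(G)$ *and* $\mathrm{SA}^+_k(G)$*, where $r\ge1$ and $k\ge2$ are fixed. Then $R(G)$ is a polytope for all $G\in\mathcal G$ if and only if* $R(G)=\mathrm{STAB}(G)$ *for all $G\in\mathcal G$.* ■

The corollary covers every class defined by forbidding induced subgraphs whose complements are connected. Examples are the graphs with a given bound on the stability number, and the graphs with no induced path on $t\ge4$ vertices.

We do not prove that polyhedrality implies exactness for $L_k(G)$ itself. Nor do we prove it for an arbitrary individual graph under the three hierarchies of Corollary 1.8.

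Our starting point is the proof of Theorem 1.1 by Fujie and Tamura [9]. They show that a convex quadratic inequality tight on a whole facet has rank at most one. They then add up $n$ independent rank-one inequalities to exclude a fractional vertex. Theorems 1.2 and 1.3 follow these two steps, with a scaling argument in place of the explicit description of the inequalities. Related results on rank-one vertices in the matrix space appear in [4, 14].

Theorems 1.2–1.4 are proved in Section 2, and Theorem 1.5 in Section 3. Sections 4 and 5 show that the inhomogeneous relaxations of suitable joins have affine sections of the form $P(\mathcal K)$, which gives the remaining results.

## 2. Proofs of Theorems 1.2, 1.3 and 1.4

**Proof of Theorem 1.2.** Since $0\in P(\mathcal K)$, we have $\beta\ge0$.

Suppose first that $\beta=0$. The unit vectors lie in $P(\mathcal K)$, so $w\le0$. Every point of $F$ is nonnegative and therefore vanishes on the support of $w$. As $\dim F=n-1$, the vector $w$ is a multiple of some $e_i$. The $i$th diagonal entry of $X-xx^{\mathrm T}\succeq O$ is then zero, and hence so is its $i$th column.

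Now let $\beta>0$. Put $(x^0,X^0)=(x,X)$, and choose affinely independent points $x^1,\dots,x^n\in F$ with lifts $X^1,\dots,X^n\in\mathcal K$. Let $(\bar x,\bar X)$ be the average of these $n+1$ pairs. Then

$$\bar Z:=\bar X-\bar x\bar x^{\mathrm T}=\frac1{n+1}\sum_{j=0}^n\Big[\big(X^j-x^j(x^j)^{\mathrm T}\big)+(x^j-\bar x)(x^j-\bar x)^{\mathrm T}\Big]. \tag{8}$$

If $\bar Z$ were positive definite, then for $\lambda>1$ close to $1$ we would have

$$\lambda\bar X-(\lambda\bar x)(\lambda\bar x)^{\mathrm T}=\lambda\big(\bar Z-(\lambda-1)\bar x\bar x^{\mathrm T}\big)\succeq O.$$

Thus $\lambda\bar X\in\mathcal K$ would be a lift of $\lambda\bar x$. This is impossible, because $w^{\mathrm T}(\lambda\bar x)=\lambda\beta>\beta$.

Hence $p^{\mathrm T}\bar Zp=0$ for some $p\ne0$. All matrices summed in (8) are positive semidefinite, so each of them annihilates $p$. In particular $p^{\mathrm T}x^1=\dots=p^{\mathrm T}x^n$, which makes $p$ a multiple of $w$. The term $X^0-x^0(x^0)^{\mathrm T}$ now gives $(X-xx^{\mathrm T})w=0$. ■

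**Proof of Theorem 1.3.** Let $x$ lie on $n$ facets with independent normals, and let $X\in\mathcal K$ be a lift of $x$. By Theorem 1.2, $X=xx^{\mathrm T}$. Comparing diagonals gives $x_i=x_i^2$ for all $i$.

If $P(\mathcal K)$ is a polytope, it is full-dimensional, so each of its vertices lies on $n$ such facets. Therefore $P(\mathcal K)=P(\mathcal K)_I$. The converse is clear. ■

**Proof of Theorem 1.4.** Only (iii) $\Rightarrow$ (i) needs proof. Write $P=P(\mathcal K)$ and fix a stable set $S$. Near $e^S$, the set $P$ coincides with $e^S+C$ for a polyhedral cone $C$, and convexity gives $P\subseteq e^S+C$. The cone $C$ is full-dimensional. It is also pointed, because $e^S$ is a vertex of $[0,1]^V$. Every facet inequality of $e^S+C$ defines a facet of $P$.

Let $d$ generate an extreme ray of $C$. For small $\varepsilon>0$, the point $x=e^S+\varepsilon d$ belongs to $P$ and lies on $n-1$ facets with independent normals. By Theorem 1.2, a lift $X\in\mathcal K$ of $x$ satisfies $X-xx^{\mathrm T}=zz^{\mathrm T}$ for some vector $z$. If $ij\in E$ and $x_i,x_j>0$, then

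$$z_iz_j=-x_ix_j<0.$$

The signs of $z$ therefore show that the support of $x$ induces a bipartite graph. We also have $x\in\mathrm{TH}(G)\subseteq\mathrm{FRAC}(G)$. Since $\mathrm{FRAC}$ and $\mathrm{STAB}$ agree on bipartite graphs, $x\in\mathrm{STAB}(G)$.

Consequently, a linear function maximized over $\mathrm{STAB}(G)$ at $e^S$ is nonpositive on every extreme ray of $C$. It is thus maximized over $P$ at $e^S$ as well. Every linear function attains its maximum over $\mathrm{STAB}(G)$ at some $e^S$, so $P=\mathrm{STAB}(G)$. ■

## 3. A Homogeneous Operator and Proof of Theorem 1.5

For a corner $K$, define

$$\mathcal K_K=\{X\in\mathbb S^V\mid X_{ii}\ge0,\ Xe_i\in X_{ii}K\ \ (i\in V)\},\qquad A(K)=P(\mathcal K_K).$$

The cone $\mathcal K_K$ is closed and admissible, so $A(K)$ is compact. It is the relaxation obtained from $N_+(K)$ by dropping (4).

We use the following form of separation. Let $D$ be a nonempty, compact, convex and down-closed subset of the nonnegative orthant. If $x\ge0$ and $x\notin D$, then $w^{\mathrm T}x>\max_{u\in D}w^{\mathrm T}u$ for some $w\ge0$. Indeed, the positive part of any separating vector has this property.

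The computation (9) below is the argument of Lovász and Schrijver [15, Lemma 1.5].

**Lemma 3.1** *Let $K$ be a corner.*

(i) $K_I\subseteq N_+(K)\subseteq A(K)\subseteq K$.

(ii) *If $K\ne K_I$, then $A(K)\ne K$.*

**Proof:** (i) A 0-1 point $x\in K$ has the lift $xx^{\mathrm T}$, which satisfies (3) and (4). By convexity this gives the first inclusion, and the second is immediate.

Let $x\in A(K)$ have the lift $X\in\mathcal K_K$. Suppose that $w\ge0$ and $\beta\ge0$ satisfy $w^{\mathrm T}Xe_i\le\beta x_i$ whenever $w_i>0$. Then

$$(w^{\mathrm T}x)^2\le w^{\mathrm T}Xw=\sum_iw_i\,w^{\mathrm T}Xe_i\le\beta\,w^{\mathrm T}x, \tag{9}$$

so $w^{\mathrm T}x\le\beta$. This applies to every $w\ge0$ with $\beta=\max_{u\in K}w^{\mathrm T}u$. Hence $x\in K$.

(ii) For $S\subseteq V$, let $K(S)=\{x\in K\mid x_j=1\ (j\in S)\}$. Choose $S$ maximal subject to $K(S)\not\subseteq K_I$, and take $x\in K(S)\setminus K_I$.

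The set $D=K(S)\cap K_I$ contains $e^S$ and is down-closed in the coordinates outside $S$. So there is $w\ge0$, vanishing on $S$, with

$$w^{\mathrm T}x>\beta:=\max_{u\in D}w^{\mathrm T}u\ge0.$$

Suppose that $x$ has a lift $X\in\mathcal K_K$. For $j\in S$, the $j$th diagonal entry of $X-xx^{\mathrm T}$ is zero, so $X_{ij}=x_i$ for all $i$. If $i\notin S$ and $x_i>0$, it follows that $Xe_i/x_i\in K(S\cup\{i\})$. By the maximality of $S$, this point lies in $D$. If $x_i=0$, then $Xe_i=0$.

Thus $w^{\mathrm T}Xe_i\le\beta x_i$ for all $i\notin S$, and (9) gives $w^{\mathrm T}x\le\beta$, a contradiction. Hence $x\in K\setminus A(K)$. ■

**Proof of Theorem 1.5.** The inclusion $L_k(G)\subseteq H_k(G)$ holds by definition.

The condition $M_1(y)\succeq O$ is (1), and the other submatrix defining $H_k(G)$ does not contain $y_\emptyset$. Therefore $H_k(G)=P(\mathcal K)$ for a $G$-cone $\mathcal K$, and Theorem 1.4 gives the last assertion.

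It remains to prove $H_{k+1}(G)\subseteq L_k(G)$. The set $L_k(G)$ is compact and convex. Setting $y_I=0$ for all $I$ containing a given vertex replaces some rows and columns of $M_k(y)$ by zero, so it preserves feasibility. Hence $L_k(G)$ is a corner.

Let $y$ certify $x\in H_{k+1}(G)$. For $i$ with $x_i>0$, put $y'_I=y_{I\cup\{i\}}/x_i$. The $(I,J)$ entry of $x_iM_k(y')$ equals the $(I\cup\{i\},J\cup\{i\})$ entry of $M_{k+1}(y)$. These index sets are nonempty, so $M_k(y')\succeq O$. Also $y'_\emptyset=1$, and $y'$ vanishes on sets that are not stable. It follows that $Xe_i\in x_iL_k(G)$. This remains true when $x_i=0$, since then $Xe_i=0$.

Thus $x\in A(L_k(G))$, and Lemma 3.1 gives $x\in L_k(G)$. ■

## 4. Proof of Theorem 1.6

Let $D\subseteq[0,1]^V$ be compact and convex, and suppose that it contains $0$ and the unit vectors. Its *gauge* is

$$\gamma_D(u)=\min\{\lambda\ge0\mid u\in\lambda D\}\qquad(u\ge0).$$

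**Lemma 4.1** *Let $\mathcal K_1,\dots,\mathcal K_m$ be closed admissible cones, and let $\mathcal K$ be the cone of block diagonal matrices whose $p$th block lies in $\mathcal K_p$. Then*

$$P(\mathcal K)=\Big\{(x^1,\dots,x^m)\ge0\ \Big|\ \sum_p\gamma_{P(\mathcal K_p)}(x^p)\le1\Big\}.$$

**Proof:** The right-hand side is the convex hull of the sets $P(\mathcal K_p)$, each placed in its own block. Padding lifts with zeros shows that it is contained in $P(\mathcal K)$.

Conversely, let $X\in\mathcal K$ be a lift of $x$, with blocks $X^p$. Write

$$\begin{pmatrix}1&x^{\mathrm T}\\x&X\end{pmatrix}$$

as the Gram matrix of a unit vector $v_0$ and further vectors $v_i$. Different blocks span mutually orthogonal subspaces. Let $\mu_p$ be the squared norm of the projection of $v_0$ onto the $p$th subspace. Then

$$\sum_p\mu_p\le1,\qquad\begin{pmatrix}\mu_p&(x^p)^{\mathrm T}\\x^p&X^p\end{pmatrix}\succeq O.$$

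If $\mu_p=0$, then $x^p=0$. Otherwise $X^p/\mu_p\in\mathcal K_p$ is a lift of $x^p/\mu_p$. In both cases $\gamma_{P(\mathcal K_p)}(x^p)\le\mu_p$. ■

For a corner $C$ and a set $U$ of coordinates, let $C|_U=\{u\mid(u,0)\in C\}$. Since $C$ is down-closed, this is also the projection of $C$ onto $\mathbb R^U$. The next facts are standard (cf. [10]).

**Lemma 4.2** *If $C$ is a corner, then $N_+(C)$ is a corner and $N_+(C)|_U=N_+(C|_U)$.*

**Proof:** The set $N_+(C)$ is compact and convex, and it contains the unit vectors. Let $(x,X)$ satisfy (1), (3) and (4). Replace $x_j$ and the $j$th row and column of $X$ by zero. This preserves (1). It also preserves (3) and (4), because $C$ is down-closed and $x\in C$. By convexity, $N_+(C)$ is down-closed.

For the identity, take the principal submatrix of a lift on $U$ in one direction, and pad a lift with zeros in the other. After padding, (3) is trivial for $i\notin U$, and (4) for such $i$ follows from $N_+(C|_U)\subseteq C|_U$. ■

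**Proof of Theorem 1.6.** The two alternatives exclude each other. Put

$$B=N_+^{r-1}(K),\qquad A=A(B),\qquad B_m=N_+^{r-1}(K^{[m]}),\qquad J_m=N_+(B_m).$$

By Lemma 3.1, $K_I\subseteq A\subseteq B\subseteq K$, so $A_I=K_I$. By Lemma 4.2, the restriction of $B_m$ to each block is $B$. Convexity then gives

$$\gamma_{B_m}(x^1,\dots,x^m)\le\sum_p\gamma_B(x^p). \tag{10}$$

Let $X$ be a lift certifying $x\in J_m$. Then $Xe_i\in x_iK^{[m]}$. If $i$ and $j$ lie in different blocks, this implies $X_{ij}\ge0$ and $X_{ii}+X_{ij}\le x_i$, so $X_{ij}=0$. By (3), each diagonal block of $X$ belongs to $\mathcal K_B$. Lemma 4.1 yields

$$\sum_p\gamma_A(x^p)\le1\qquad(x\in J_m). \tag{11}$$

If $A=K_I$, then (11) places $J_m$ in the convex hull of the $m$ copies of $K_I$. That convex hull is $(K^{[m]})_I$, so (i) holds.

Assume from now on that $A\ne K_I$. By Theorem 1.3, $A$ is not a polytope. We show that $A$ is an affine section of $J_m$ for all large $m$.

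Since $K_I\subsetneq A\subseteq B$, we have $B\ne B_I$. By Lemma 3.1 (ii), there is $z\in B\setminus A$. Put $\rho=1/\gamma_A(z)<1$ and $y=\rho z$. Then

$$\gamma_A(y)=1,\qquad\gamma_B(y)\le\rho.$$

Let $m$ satisfy $(m-1)(1-\rho)\ge1$. We claim that

$$\Big\{u\ \Big|\ \tfrac1m(u,y,\dots,y)\in J_m\Big\}=A. \tag{12}$$

If $u$ belongs to the left-hand side, then (11) gives $\gamma_A(u)+(m-1)\le m$. Hence $u\in A$.

Conversely, let $u\in A$, and take lifts $U,Y\in\mathcal K_B$ of $u$ and $y$. Put $x=\frac1m(u,y,\dots,y)$, and let $X$ be block diagonal with blocks $U/m,Y/m,\dots,Y/m$. The pair $(x,X)$ is the average of $m$ zero-padded pairs satisfying (1), so $X$ is a lift of $x$. Each column of $X$ is supported in one block, so (3) holds for $B_m$.

To verify (4), note that $B\subseteq[0,1]^V$ implies $0\le X_{ij}\le x_j$. Therefore $0\le x-Xe_i\le x$. Every coordinate of $x$ is at most $1/m$. Using down-closedness, (10) and the choice of $m$, we obtain

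$$\gamma_{B_m}(x-Xe_i)\le\gamma_{B_m}(x)\le\frac{1+(m-1)\rho}{m}\le1-\frac1m\le1-x_i.$$

Thus (4) holds and $x\in J_m$. This proves (12).

Every affine section of a polytope is a polytope. Hence $J_m$ is not a polytope, and (ii) holds. ■

**Example 4.3** Let $K=\{x\in[0,1]^2\mid x_1+x_2\le3/2\}$. Conditions (3) and (4) give

$$x_1+x_2-1\le X_{12}\le\tfrac12\min\{x_1,x_2\}.$$

So $N_+(K)$ is contained in the quadrilateral with vertices $0$, $e_1$, $e_2$ and $(2/3,2/3)$. The last vertex has a feasible lift with $X_{12}=1/3$. Hence $N_+(K)$ equals this quadrilateral, which is a polytope different from $K_I$.

## 5. Proofs of Theorem 1.7 and Corollary 1.8

**Proof of Theorem 1.7.** Let $\mathcal K(G)$ be the set of matrices satisfying (5) for some $\pi\ge0$, together with (7) if $R=\mathrm{SA}^+_k$. This is a polyhedral cone, and it is a $G$-cone because $k\ge2$. Clearly $R(G)\subseteq P(\mathcal K(G))$. Moreover, (5) implies

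$$\sum_S\pi_I(S)\le\sum_{i\in I}x_i,$$

so (6) holds automatically when all $x_i\le1/k$. Therefore

$$R(G)\cap[0,1/k]^V=P(\mathcal K(G))\cap[0,1/k]^V. \tag{13}$$

Let $W$ be a set of $k-1$ vertices adjacent to all others, and let $G'=G-W$. If $G'$ has no vertices, then $G$ is complete and $R(G)=\mathrm{TH}(G)=\mathrm{STAB}(G)$. So assume that $G'$ has a vertex.

The members of $\mathcal K(G)$ are exactly the block diagonal matrices with one block in $\mathcal K(G')$ and a nonnegative $1\times1$ block for each $v\in W$. One direction follows by restriction. For the other, take numbers $\pi'$ for the block of $G'$ and set

$$\pi_I(S)=\pi'_{I\setminus W}(S)\quad(S\subseteq I\setminus W),\qquad\pi_I(\{v\})=X_{vv}\quad(v\in I\cap W).$$

These numbers satisfy (5), and they satisfy (7) whenever $\pi'$ does.

Put $A'=P(\mathcal K(G'))$. By Lemma 4.1,

$$P(\mathcal K(G))=\Big\{(u,z)\ge0\ \Big|\ \gamma_{A'}(u)+\sum_{v\in W}z_v\le1\Big\}. \tag{14}$$

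The section of (14) given by $z_v=1/k$ for all $v\in W$ is a copy of $\frac1kA'$, and it lies in $[0,1/k]^V$. By (13), it is also a section of $R(G)$.

If $R(G)$ is a polytope, then $A'$ is therefore a polytope, and Theorem 1.4 gives $A'=\mathrm{STAB}(G')$. The set (14) is then $\mathrm{STAB}(G)$, so $R(G)=\mathrm{STAB}(G)$. The converse is clear. ■

**Proof of Corollary 1.8.** Assume that $R$ is polyhedral on $\mathcal G$, and let $G\in\mathcal G$. Then $G^{[m]}\in\mathcal G$ for every $m$.

For the Lovász–Schrijver relaxation, alternative (ii) of Theorem 1.6 is excluded for $K=\mathrm{FRAC}(G)$. Alternative (i) with $m=1$ gives $R(G)=\mathrm{STAB}(G)$.

For the other two relaxations, restricting and padding lifts shows that the relaxation of an induced subgraph is a coordinate section of the relaxation of the whole graph. The graph $G^{[k]}$ contains, as an induced subgraph, the complete join $H$ of $G$ and a complete graph on $k-1$ vertices. So $R(H)$ is a polytope, and Theorem 1.7 gives $R(H)=\mathrm{STAB}(H)$. Restricting to $G$ gives $R(G)=\mathrm{STAB}(G)$.

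The converse implication is immediate. ■
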